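# Lifting Matrix-Vector Queries to Bits in Federated Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for federated group distributionally robust optimization (FGDRO) exchange model-sized vectors, and their cost is usually reported in rounds. Lower bounds for such algorithms leave open whether compression, sketching or unlimited local computation could do much better. This paper gives a general method for ruling that out. First, we encode a real $m\times m$ matrix in a product of polylogarithmically many unitary matrices of dimension $\tilde O(m)$, held by three clients, and prove a mixing theorem for this product. Second, and mainly, we prove a lifting theorem: any randomized protocol that exchanges $C$ bits about the encoding can be simulated with $C/m$ matrix-vector queries. It covers every bounded matrix and every task, preserves the number of rounds up to a logarithmic factor, and is tight up to polylogarithmic factors. Third, we embed the encoding in convex losses, so that query lower bounds become bit lower bounds for FGDRO with a CVaR constraint or KL regularization. For a fixed number $N\ge3$ of clients, dimension $d$ and accuracy $\epsilon\le1/\mathrm{polylog}(d)$, the cost is $\tilde\Theta(d\min\{d,1/\epsilon\})$ bits for Lipschitz convex losses and $\tilde\Theta(d\min\{d,1/\sqrt\epsilon\})$ bits for smooth convex losses.

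## 1 Introduction

In federated learning, clients with different data train one model together. To protect the clients on which the model performs worst, one solves

$$
\min_{w\in\mathbb R^d,\ \|w\|\le1}F(w):=\max_{p\in\Delta_N}\ \sum_{i=1}^Np_i\ell_i(w)-\lambda\phi(p). \tag{1}
$$

Only client $i$ knows the loss $\ell_i$, and $\Delta_N$ is the probability simplex. The CVaR constraint takes $\phi(p)=0$ when every $p_i\le1/K$, and $\phi(p)=\infty$ otherwise. KL regularization takes $\phi(p)=\sum_ip_i\log(Np_i)$. The choice $K=N$ gives ordinary federated learning.

For nonconvex losses on $\mathbb R^d$, Guo and Yang [1] reach approximate stationarity in $O(\epsilon^{-4})$ rounds for CVaR and $O(\epsilon^{-3})$ rounds for KL. Behind such results lies the question of how much communication is necessary when messages may be arbitrary.

Published answers are weak even for quadratic losses. Round lower bounds restrict the iterates to certain linear spans [8]. Bounds for unrestricted protocols at inverse-polynomial accuracy amount to one vector per client [6, 7]. Arjevani and Shamir [8] ask for multi-round bounds without structural assumptions, and Korhonen and Alistarh [7] ask for bounds that grow with the condition number.

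Much more is known when an algorithm can only multiply an unknown matrix by vectors [11–15]. A protocol is not limited in this way, since one bit may depend on all entries of a local matrix. We show that under a suitable encoding this freedom gains at most polylogarithmic factors, whatever the task.

**Table 1.** Communication lower bounds for a constant number of clients.

| | Protocols | Problems | Lower bound |
|---|---|---|---|
| [6, 7] | all | quadratic losses | $\Omega(d\log(1/\epsilon))$ bits |
| [9] | all | exact linear systems | $\Omega(d^2)$ bits |
| [8] | one round | quadratic losses | $\Omega(d^2)$ bits |
| [8] | span-restricted | Lipschitz convex losses | $\Omega(1/\epsilon)$ rounds |
| Theorem 5.3 | all | **every encoded matrix task** | $m\times$ (query complexity) bits |
| Theorem 6.4 | all | Lipschitz convex losses | $\tilde\Omega(d\min\{d,1/\epsilon\})$ bits |
| Theorem 6.4 | all | smooth convex losses | $\tilde\Omega(d\min\{d,1/\sqrt\epsilon\})$ bits |

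**For the encoding**, two clients hold alternating factors of a long product of unitary matrices. Suppose the transcript has not concentrated the first client's factors on any small set of vectors. We show that the product then looks uniform, with small *relative* error, even after nearly quadratically many bits. Relative error is what allows worst-case matrices.

**For the lifting theorem**, we multiply two such products. Whenever a message concentrates one of them on some vectors, we reveal those vectors and remove them. Each removed vector is paid for by $\tilde\Omega(m)$ bits. The likelihood of the resulting state can be computed from queries determined by either product alone. A message changes only one product, so the other tells the simulator what to query.

**For FGDRO**, each factor becomes a convex penalty in one client's loss. Every query lower bound for minimizing a convex function $f(x,Ax)$ then becomes a bit lower bound for (1).

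The lifting theorem is the main contribution. The mixing theorem is its analytic core, and the bounds for FGDRO are an application.

## 2 Related Work

**Federated robust optimization.** The worst-client objective appears in [2]. Algorithms with local steps are given in [1, 3], and compression is studied in [5]. Lan and Zhang [4] obtain optimal round complexity for convex risk-averse problems within a restricted class of algorithms.

**Bit and query complexity.** Tsitsiklis and Luo [6] initiated the study of bits in convex optimization, leaving a gap between linear and quadratic dependence on $d$. Regression and linear programming are treated in [9, 10], where the quadratic lower bounds rest on solving systems exactly. Randomized matrix-vector lower bounds are known for regression [11], principal components [12], traces [13], low-rank approximation [14] and Gaussian sampling [15].

**Lifting and mixing.** Lifting theorems for Boolean decision trees begin with Raz and McKenzie [16], and randomized versions are proved in [18, 19]. We borrow the density-restoring partition of [17, 18]. From [18] we also take the invariant that one input set is spread while the other is merely large. Here the queries form a continuum, and the encoding must be linear-algebraic so that it fits in a convex problem. Alternating group products and their second-moment analysis come from Gowers and Viola [20]. Statements valid outside a very small set of inputs follow the pattern of Klartag and Regev [21]. Extrapolation from Taylor coefficients is a classical device, familiar from Barvinok's method [22]. We know of no published lifting theorem for real matrix-vector queries.

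## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The group of $r\times r$ unitary matrices is $\mathbb U(r)$. Haar probability measure on a product of such groups is $\gamma$, and integrals over these groups are taken with respect to it. A tilde hides powers of $\log m$ or $\log(d/\epsilon)$.

In a *protocol*, clients write bits on a shared board. All coins are public and count as part of the transcript, which determines the next speaker and the output. Local computation is unrestricted apart from Borel measurability. The cost is the worst-case number of bits, and a *turn* is a maximal run of bits from one client. Lower bounds in this model also apply when clients talk to a server that produces the output.

A *query algorithm* accesses a matrix $A$ by adaptively requesting $Ax$ or $A^\top x$ with $\|x\|\le1$. It may be randomized, and its other computation is free. It *tolerates error $\xi$* if its guarantee holds when each answer is perturbed by an arbitrary vector of norm at most $\xi$.

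Fix a constant $a\ge1$ and let $m$ be sufficiently large. Implied constants depend only on $a$. The encoding uses

$$
\eta=m^{-a},\quad M=2m,\quad n=\lceil m\ln^{11}m\rceil,\quad \Lambda=\ln n,\quad L=\lceil\Lambda^6\rceil,\quad \beta=n^2/\eta^2,
$$

and its analysis uses

$$
B=\lfloor n/\Lambda\rfloor,\qquad \delta=\Lambda^{-4},\qquad \theta=\delta B,\qquad H=n^2/\Lambda^9 .
$$

## 4 The Product Encoding

For $L$-tuples of matrices, called *layers*, put $P(X,Y)=X_LY_L\cdots X_1Y_1$. The input consists of $X^1,Y^1,X^2,Y^2\in\mathbb U(n)^L$. Client 1 holds $Y^1$, client 2 holds $Y^2$, and client 3 holds $(X^1,X^2)$. We call $(X^h,Y^h)$ *half $h$* and set

$$
P=P(X^2,Y^2)\,P(X^1,Y^1).
$$

Let $A\in\mathbb R^{m\times m}$ with $\|A\|\le1/2$. The input *encodes $A$* if the upper-left $m\times m$ block of $P$ is within $\eta$ of $A$ in operator norm. To produce a random encoding, take the orthogonal dilation

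$$
U=\begin{pmatrix}A&(I-AA^\top)^{1/2}\\(I-A^\top A)^{1/2}&-A^\top\end{pmatrix}.
$$

Let $J$ consist of the first $M$ columns of $I_n$. Define $\nu_A$ to be the input distribution with Haar density

$$
\psi_U(P)\ \propto\ \exp\Big(-\frac\beta2\|PJ-JU\|_F^2\Big)\ \propto\ \exp\big(\beta\operatorname{Re}\operatorname{tr}(U^*J^*PJ)\big). \tag{2}
$$

This density makes sense for every $U\in\mathbb U(M)$, and its normalizing constant does not depend on $U$.

**Lemma 4.1.** *We have $\psi_U\le e^{H/10}$. An input drawn from $\nu_A$ encodes $A$ with probability at least $1-e^{-n}$.*

We next say what it means for layers to be unconcentrated.

**Definition 4.2.** A *$Q$-query event* is a set of tuples $Y$ whose membership is decided by a deterministic Borel procedure that adaptively requests $Q$ products $Y_ix$. A function $g\ge0$ is *$(\sigma,Q_0)$-spread* if

$$
\int_Eg\le\sigma e^{\theta Q}\gamma(E)\qquad\text{for all $Q$-query events $E$ with }0\le Q\le Q_0 .
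$$

A set is *spread* if its normalized indicator is $(2,n/8)$-spread.

**Theorem 4.3 (mixing).** *Let $3n/4\le r\le n$, and let $g\le e^H$ be a $(2,n/8)$-spread probability density on $\mathbb U(r)^L$. For all $X\in\mathbb U(r)^L$ outside a set of measure at most $e^{-9H}$, and simultaneously for all $\Xi$ with $\operatorname{rank}\Xi\le M$ and $\|\Xi\|\le\beta$,*

$$
\int e^{\operatorname{Re}\operatorname{tr}(\Xi P(X,Y))}g(Y)\,dY=\big(1\pm e^{-\Lambda^2}\big)\int_{\mathbb U(r)}e^{\operatorname{Re}\operatorname{tr}(\Xi W)}\,dW .
$$

**Remark.** A second-moment argument treats most $X$, but its exceptional set is far too large. The proof shrinks that set by analytic continuation. By concentration, all but a tiny set of $X$ lie near a good point. Spreadness limits the growth of the product along the complex curve joining the two.

## 5 Lifting Queries to Bits

Fix a protocol and its coins. Let $\mathbb P$ and $\mathbb E$ refer to independent Haar layers. We follow the protocol while revealing further information about the input.

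A *state* $v$ records everything revealed so far. List the layers of half $h$ as $Z_1,\dots,Z_{2L}$, in order of application. For this half, the state specifies an integer $Q_h$ and unitaries $V_0,\dots,V_{2L}$ such that

$$
Z_t=V_t\,(I_{Q_h}\oplus\tilde Z_t)\,V_{t-1}^*. \tag{3}
$$

The only further constraints are $(\tilde X^1,\tilde X^2)\in\mathcal X$, $\tilde Y^1\in\mathcal Y_1$ and $\tilde Y^2\in\mathcal Y_2$, for sets specified by $v$. Initially $Q_1=Q_2=0$ and there are no constraints. Write

$$
Q(v)=Q_1+Q_2,\qquad |v|=\gamma(\mathcal X)\gamma(\mathcal Y_1)\gamma(\mathcal Y_2).
$$

A message restricts the speaker's set. After a turn of client $h\in\{1,2\}$ we also *clean* half $h$:

1. Partition $\mathcal Y_h$ by Lemma B.1 into a remainder and pieces contained in query events. Reveal the part that contains the input. If it is the remainder, stop.
2. Otherwise, perform the queries of the corresponding event. For each query, reveal the trajectory of the query vector through all layers of half $h$, and increase $Q_h$ by one. Return to step 1.

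The process aborts if $|v|<e^{-H}$ or $Q(v)>n/8$ after a message or after an iteration of cleaning. Let $v_t$ be the state after turn $t$ and its cleaning. Unless the process has aborted, both $\mathcal Y_1$ and $\mathcal Y_2$ are spread at $v_t$.

Define $\bar\psi_U(v)$ as the mean of $\psi_U(P)$ when the reduced layers in (3) are independent Haar matrices, ignoring the three sets. Theorem 4.3 shows that it approximates the likelihood ratio of $v$ under $\nu_A$.

Let $S_1(v)$ be the image under $J^*$ of the span of the first $Q_1$ columns of $V_0$ in half 1. Let $S_2(v)$ be the image under $J^*$ of the span of the first $Q_2$ columns of $V_{2L}$ in half 2. Both subspaces only grow.

**Lemma 5.1.** *Suppose that $\|(U'-U)|_{S_1(v)}\|\le\kappa$ or that $\|(U'^*-U^*)|_{S_2(v)}\|\le\kappa$, where $U'$ is unitary and $\kappa\le1$. Then $|\ln\bar\psi_{U'}(v)-\ln\bar\psi_U(v)|\le4\beta M\kappa$.*

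Either subspace therefore suffices to evaluate the likelihood. The simulator uses one that the coming turn cannot change.

> **Algorithm 1: Simulation of a $C$-bit protocol**
>
> 1. Draw the coins of the protocol and start from the initial state $v_0$.
> 2. For each turn $t=1,2,\dots$:
>    - If client 1 speaks, query $U^*$ on an orthonormal basis of $S_2(v_{t-1})$. Otherwise, query $U$ on an orthonormal basis of $S_1(v_{t-1})$. Extend earlier bases and reuse earlier answers.
>    - Choose a unitary $U'$ that matches these answers up to their precision.
>    - Draw $v_t$ from the distribution proportional to $\bar\psi_{U'}(v_t)\,\mathbb P(dv_t\mid v_{t-1})$.
>    - Report failure if $v_t$ has aborted or $Q(v_t)>(2C+10\Lambda)/\theta$.
> 3. Output the transcript.

The next lemma bounds both the number of queries and the chance of aborting.

**Lemma 5.2.** *If $C\le m^2$, the final state $v$ of the revealing process satisfies*

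$$
\mathbb E\big[e^{\theta Q(v)/2}\,\bar\psi_U(v)/|v|\big]\le2^{C+1}.
$$

*The same bound holds with $\bar\psi_U$ replaced by $1$.*

**Theorem 5.3 (lifting).** *For every three-client protocol with $C$ bits and at most $R$ turns, there is a query algorithm with the following properties.*

1. *It makes at most $C/m$ queries, in $O(R\log m)$ adaptive batches.*
2. *For every $A\in\mathbb R^{m\times m}$ with $\|A\|\le1/2$, its output is within total variation distance $1/m$ of the protocol's transcript under $\nu_A$.*
3. *It tolerates error $\xi=m^{-2a-10}$.*

A *task* assigns a set of acceptable outputs to each matrix in some family of matrices of norm at most $1/2$. A protocol solves the encoded task if, on every encoding of every such $A$, its output is acceptable for $A$ with probability at least $3/4$.

**Corollary 5.4.** *If a task needs $q$ queries for success probability $0.7$ at tolerance $\xi$, then the encoded task needs at least $mq$ bits. If $q$ queries achieve success probability $3/4$ at tolerance $2\eta$, then $\tilde O(mq)$ bits suffice.*

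**Remark.** Lower bounds for exact queries apply in particular, so those of [11–15] transfer whenever the task is stable under inverse-polynomial perturbations. Tradeoffs between queries and adaptivity transfer to tradeoffs between bits and rounds. A streaming algorithm that reads the layers client by client, with $p$ passes and $s$ bits of memory, yields a query algorithm with $O(ps/m)$ queries. Some encoding is necessary: if $A$ is simply a sum of local matrices, an entry or the trace costs only $O(\log m)$ bits.

## 6 FGDRO with CVaR or KL Regularization

A protocol *solves (1) to accuracy $\epsilon$* if, on every admissible input, it outputs a feasible $w$ with $F(w)\le\min F+\epsilon$ with probability at least $3/4$.

**Assumption 6.1.** The function $\phi\ge0$ is closed and vanishes at the uniform weights, and $\lambda>0$. The losses are convex on $\mathbb R^d$, and $|\ell_i|\le1$ on the unit ball. Moreover, either

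- (a) all losses are $1$-Lipschitz, or
- (b) all losses are $1$-smooth and $\mu$-strongly convex, with $0\le\mu\le1/2$.

This covers every CVaR level and every KL parameter.

**Theorem 6.2 (transfer).** *Consider any family of pairs $(f,A)$, with $f:\mathbb R^m\times\mathbb R^m\to\mathbb R$ convex and $1$-Lipschitz, and $\|A\|\le1/2$. Let $\epsilon\ge4\eta$. Suppose that an algorithm knowing $f$ needs $q$ queries to find an $\epsilon$-minimizer of $f(x,Ax)$ over the unit ball with probability $0.7$.*

*Then, for $N\ge3$ and $d\ge m+8Ln$, solving (1) under Assumption 6.1(a) to accuracy $c\epsilon/L$ needs at least $mq$ bits. Here $c>0$ is an absolute constant.*

To illustrate the theorem we use a variant of the regression lower bound of [11]. We claim no novelty for this query bound and prove it for completeness.

**Lemma 6.3.** *There is $c_0>0$ with the following property for all even $k$ with $4\le k\le m$. Suppose that a query algorithm receives $u=Ax_0$, where $\|A\|\le1/2$ and $\|x_0\|\le1$, and always finds $x$ with $\|Ax-u\|\le c_0/k$ with probability at least $0.7$. Then it makes at least $k-1$ queries in the worst case.*

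**Theorem 6.4.** *Under Assumption 6.1, let $T=\min\{d,1/\epsilon\}$ in case (a) and $T=\min\{d,(\mu+\epsilon)^{-1/2}\}$ in case (b). There is an absolute constant $c_1$ such that, whenever $N\ge3$, $d\ge c_1$ and $T\ge\ln^{c_1}d$, solving (1) to accuracy $\epsilon$ needs at least*

$$
dT/\ln^{c_1}d
$$

*bits. In case (b) this holds for quadratic losses. In both cases $\tilde O(NdT)$ bits suffice.*

**Remark.** With a fixed number of clients, exchanging rounded vectors is therefore optimal up to logarithms. Compression and local computation cannot save a polynomial factor, and a suitable inverse-polynomial accuracy already costs $\tilde\Omega(d^2)$ bits. The clients here know their losses exactly, so the lower bound also applies when they only have samples.

## 7 Conclusions

Under the product encoding, the bit complexity of any matrix task equals the dimension times its matrix-vector query complexity, up to logarithms and a polynomial change in precision. This determines the communication cost of convex FGDRO for a fixed number of clients.

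The results have three limitations. The simulation uses three clients to keep $Y^1$ and $Y^2$ independent, and we do not prove a lifting theorem for two. The logarithmic factors are large. Finally, we determine neither the dependence on a growing number of clients nor the optimal rates for the nonconvex problems of [1].

## A Analysis of the Product Encoding

### A.1 Proof of Lemma 4.1

The orthonormal $M$-frames in $\mathbb C^n$ can be covered by $(3\sqrt{M\beta})^{2Mn}$ Frobenius balls of radius $\beta^{-1/2}$ centered at frames. All such balls have the same Haar measure. Hence

$$
\mathbb E\exp\big(-\tfrac\beta2\|PJ-JU\|_F^2\big)\ge e^{-O(Mn\Lambda)}\ge e^{-H/10},
$$

which bounds $\psi_U$. The $\nu_A$-probability that $\|PJ-JU\|_F>\eta$ is then at most $e^{H/10-n^2/2}\le e^{-n}$. ∎

### A.2 Lemmas

We use Schur orthogonality and the following standard facts [24]. The irreducible representations $\rho_\alpha$ of $\mathbb U(r)$ are indexed by integers $\alpha_1\ge\dots\ge\alpha_r$, and they extend holomorphically to invertible matrices.

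* **(R1)** The dimension is $d_\alpha=\prod_{i<l}\big(1+\frac{\alpha_i-\alpha_l}{l-i}\big)$. It is at least $r$ unless $\alpha$ is constant.
* **(R2)** The restriction of $\rho_\alpha$ to $\mathbb U(r-k)$ contains $\rho_{\alpha'}$ exactly when $\alpha_i\ge\alpha'_i\ge\alpha_{i+k}$ for all $i\le r-k$.
* **(R3)** Let $q_c=\#\{i:\alpha_i\ge c\}$ and $q'_c=\#\{i:\alpha_i\le-c\}$ for $c\ge1$. Then $\rho_\alpha$ is generated by the tensor product of the vectors $e_1\wedge\dots\wedge e_{q_c}$ and the dual vectors $e_r^*\wedge\dots\wedge e^*_{r-q'_c+1}$. It also occurs in $\bigotimes_i\operatorname{Sym}^{|\alpha_i|}$, with duals taken for negative entries.

We also use concentration [23, Theorem 5.17]. If $f$ is $1$-Lipschitz on a product of copies of $\mathbb U(r)$, for the Euclidean sum of the Frobenius metrics, then

$$
\gamma(f\ge\mathbb Ef+t)\le e^{-(r-2)t^2/24}. \tag{4}
$$

Call $\alpha\ne0$ *admissible* if it has at most $M$ positive and at most $M$ negative entries. Put

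$$
j=j(\alpha)=\sum_i\min\{|\alpha_i|,B\},\qquad\text{so that}\qquad 1\le j\le2MB=O(n^2/\Lambda^{12}).
$$

In Lemmas A.1–A.4 we assume that $n/2\le r\le n$, that $\alpha$ is admissible and that **all $|\alpha_i|\le B$**. Write $\tau=\rho_\alpha$. By (R3), $\tau$ occurs in a tensor product of $j$ standard or dual representations. Thus $d_\alpha\le n^j$, and the derivative of $\tau$ in a direction $\Omega$ has norm at most $j\|\Omega\|$.

Let $L'\in\{1,L\}$. A tuple $\Omega$ of $L'$ skew-Hermitian matrices is *short* if $\|\Omega_i\|\le\pi$ and $\sum_i\|\Omega_i\|_F^2\le\delta^2L'r$. A tuple is *near-unitary* if it has the form

$$
e^{\zeta\Omega}G=(e^{\zeta\Omega_i}G_i)_i,\qquad G_i\in\mathbb U(r),\quad \Omega\text{ short},\quad \zeta\in\mathbb C,\quad |\zeta|\le10 .
$$

**Lemma A.1 (growth).** *If $g$ is $(\sigma,ML')$-spread on $\mathbb U(r)^{L'}$ and $T$ is near-unitary, then*

$$
\int\|\tau(P(T,Y))\|_F^2\,g(Y)\,dY\le\sigma d_\alpha e^{O(\delta jL')}.
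$$

*Proof.* Write $\operatorname{vol}(W)=\det(W^*W)^{1/2}$. Let $D$ be the positive part of $T_i^*T_i-I$. Then $\|D\|=O(1)$ and $\operatorname{tr}D=O(\sqrt r\,\|\Omega_i\|_F)$. Every orthonormal frame $W$ satisfies $\operatorname{vol}(T_iW)^2\le\exp\operatorname{tr}(W^*DW)$.

Take $W$ uniform with $q\le M$ columns. Given the earlier columns, each column $x$ is uniform on the sphere of a subspace of dimension $r'\ge r/2$. Let $z$ be a standard complex Gaussian in that subspace. Jensen's inequality over $\|z\|^2$ and the Gaussian moment generating function give

$$
\mathbb Ee^{2Bx^*Dx}\le\mathbb Ee^{2Bz^*Dz/r'}\le e^{4B\operatorname{tr}D/r'},
$$

because $2B\|D\|/r'\le1/2$. Therefore $\mathbb E\operatorname{vol}(T_iW)^{4B}\le\exp\big(O(Bq\|\Omega_i\|_F/\sqrt r)\big)$.

Now fix a $q$-frame $W_0$, and obtain $W_i$ by orthonormalizing $T_iY_iW_{i-1}$. Then

$$
\operatorname{vol}(P(T,Y)W_0)=\prod_i\operatorname{vol}(T_iY_iW_{i-1}).
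$$

This quantity is determined by $qL'$ queries to $Y$. Under Haar measure the frames $Y_iW_{i-1}$ are independent and uniform. Apply spreadness to its level sets, and use $\theta=\delta B$ and $\sum_i\|\Omega_i\|_F\le\delta L'\sqrt r$. We get

$$
\int\operatorname{vol}(P(T,Y)W_0)^{4B}g(Y)\,dY\le\sigma e^{O(\delta BqL')}. \tag{5}
$$

The same bound holds for the inverse adjoint of $P(T,Y)$, which is obtained by replacing $\zeta$ with $\bar\zeta$.

Let $e_\alpha$ be the unit generating vector in (R3). Schur orthogonality gives $\|\tau(S)\|_F^2=d_\alpha\mathbb E_V\|\tau(SV)e_\alpha\|^2$ for invertible $S$ and Haar $V$. For fixed $V$, the last squared norm is a product of $2B$ squared volumes, taken under $S$ or its inverse adjoint. Their dimensions $q_c,q'_c$, some possibly zero, sum to $j$. Hölder's inequality with $2B$ equal exponents and (5) finish the proof. ∎

**Lemma A.2 (extrapolation).** *Let $\Phi(T_1,\dots,T_{L'})$ take values in a finite-dimensional Hilbert space and be linear in each $\tau(T_i)$. Let $\|\Phi\|_2$ be its Haar $L^2$ norm, and let $\Gamma$ bound its norm on near-unitary tuples. For all unitary $X$ outside a set of measure at most $e^{-100H}$, and all $s\ge0$,*

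$$
\|\Phi(X)\|\le9n^{6s}\|\Phi\|_2+\tfrac13e^{-s}\Gamma .
$$

*Proof.* Choose a Frobenius-orthonormal basis of the skew-Hermitian matrices in each layer. Let $\partial_1,\dots,\partial_{D_0}$, with $D_0=L'r^2$, be the corresponding derivatives under left multiplication. Each preserves the class of functions in the lemma and has $L^2$ operator norm at most $j$ on it. Hence

$$
S(G)=\sum_{t\ge0}(4D_0j)^{-t}\sum_{i_1,\dots,i_t}\|\partial_{i_1}\cdots\partial_{i_t}\Phi(G)\|
$$

has mean at most $\frac43\|\Phi\|_2$. The closed set $\mathcal G=\{S\le3\|\Phi\|_2\}$ thus has measure at least $1/2$.

Applying (4) to minus the distance from $\mathcal G$ shows that the mean distance is $O(r^{-1/2})$. By (4) again, the distance exceeds $\frac2\pi\delta\sqrt{L'r}$ only on a set of measure at most $e^{-\Omega(\delta^2r^2)}\le e^{-100H}$. For any other $X$, principal logarithms give $X=e^\Omega G$ with $G\in\mathcal G$ and $\Omega$ short.

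Consider the entire function $\zeta\mapsto\Phi(e^{\zeta\Omega}G)$. The coordinates of $\Omega$ are at most $n$ in absolute value. So the $t$-th derivative at $0$ has norm at most $3(4D_0jn)^t\|\Phi\|_2\le3n^{6t}\|\Phi\|_2$. At $\zeta=1$, the Taylor terms with $t\le s$ therefore contribute at most $9n^{6s}\|\Phi\|_2$. By Cauchy's estimate the others contribute at most $\Gamma\sum_{t>s}10^{-t}\le\frac13e^{-s}\Gamma$. ∎

**Lemma A.3 (characters).** *Outside a subset of $\mathbb U(r)$ of measure at most $e^{-100H}$, the function $\chi=\operatorname{tr}\tau/d_\alpha$ satisfies $|\chi|\le e^{-j/(100\Lambda)}$.*

*Proof.* At least $r/2$ entries of $\alpha$ vanish. In (R1), pairing one of them with $\alpha_i$ gives a factor of at least $e^{|\alpha_i|/(2r)}$. So $d_\alpha\ge\max\{e^{j/4},r\}\ge\sqrt r\,e^{j/8}$.

We have $\|\chi\|_2=1/d_\alpha$. Lemma A.1 with $L'=1$ and $g=1$ gives $|\chi(T)|\le\|\tau(T)\|_F/\sqrt{d_\alpha}\le e^{O(\delta j)}$ for near-unitary $T$. Lemma A.2 with $s=j/(60\Lambda)$ now yields

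$$
|\chi|\le9r^{-1/2}e^{-j/40}+\tfrac13e^{-j/(60\Lambda)+O(\delta j)}\le e^{-j/(100\Lambda)}.\qquad∎
$$

**Lemma A.4 (bounded weights).** *Let $g\le e^H$ be $(\sigma,ML)$-spread, with $\sigma\le2e^{\delta jL}$. Then $\Phi(X)=\int\tau(P(X,Y))g(Y)\,dY$ satisfies $\|\Phi(X)\|_F\le e^{-j\Lambda^3}$ outside a set of measure at most $e^{-100H}$.*

*Proof.* For Haar $V$ we have $\mathbb E\,\tau(VWV^*)=\chi(W)I$. Integrating over $X_1,\dots,X_L$ in turn gives

$$
\|\Phi\|_2^2=d_\alpha\iint g(Y)g(Y')\prod_{i=1}^L\chi(Y_iY_i'^*)\,dY\,dY'.
$$

Under Haar measure the matrices $Y_iY_i'^*$ are independent and uniform. At least half of them are exceptional for Lemma A.3 with probability at most $2^Le^{-50HL}$. Since $|\chi|\le1$, $\int g\le\sigma$ and $j\le H$,

$$
\|\Phi\|_2^2\le n^j\big(\sigma^2e^{-jL/(200\Lambda)}+e^{2H}2^Le^{-50HL}\big)\le e^{-jL/(250\Lambda)} .
$$

By Cauchy–Schwarz and Lemma A.1 we may take $\Gamma=\sigma n^{j/2}e^{O(\delta jL)}=e^{O(jL/\Lambda^4)}$. Lemma A.2 with $s=2jL/\Lambda^3$ bounds $\|\Phi(X)\|_F$ by

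$$
9e^{12jL/\Lambda^2-jL/(500\Lambda)}+e^{-2jL/\Lambda^3+O(jL/\Lambda^4)}\le e^{-jL/\Lambda^3}\le e^{-j\Lambda^3}.\qquad∎
$$

We now remove the bound on the entries of $\alpha$. The measure algebra of $\mathbb U(r)^L$ is separable. For every $r$ and $Q$ we can therefore fix a countable family of $Q$-query events that is dense among all such events, in the measure of the symmetric difference. For bounded functions it suffices to check spreadness on these families.

**Lemma A.5 (all weights).** *Let $r$ and $g$ be as in Theorem 4.3, and let $\alpha$ be admissible. Put $\Psi_\alpha(X)=\int\rho_\alpha(P(X,Y))g(Y)\,dY$. Then*

$$
\int\big(\|\Psi_\alpha(X)\|-d_\alpha e^{-j\Lambda^3}\big)_+\,dX\le d_\alpha e^{-99H}.
$$

*Proof.* Let $k$ count the entries with $|\alpha_i|>B$. Then $k\le2M$ and $kB\le j$. Form $\alpha'$ by clipping all entries to $[-B,B]$ and deleting $k$ zeros.

For $i\le r-k$ we have $\alpha_{i+k}\le B$ and $\alpha_i\ge-B$, which gives $\alpha_i\ge\alpha'_i\ge\alpha_{i+k}$. By (R2) there is an isometry $\iota$ intertwining $\tau=\rho_{\alpha'}$ with the restriction of $\rho_\alpha$ to $I_k\oplus\mathbb U(r-k)$. Also $j(\alpha')=j$. For Haar $V$, the mean of $\rho_\alpha(V)\iota\iota^*\rho_\alpha(V)^*$ is $(d_{\alpha'}/d_\alpha)I$. Hence

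$$
\|\Psi_\alpha(X)\|\le d_\alpha\,\mathbb E_V\|\Psi_\alpha(X)\rho_\alpha(V)\iota\|. \tag{6}
$$

Fix $V_0=V$ and let the layers $Z_1,\dots,Z_{2L}$ be independent Haar matrices. Let $W_t$ be the first $k$ columns of $Z_t\cdots Z_1V$, and complete $W_t$ to a unitary $V_t$ by a fixed Borel rule. Then $Z_t=V_t(I_k\oplus\tilde Z_t)V_{t-1}^*$. The frames $\omega=(W_1,\dots,W_{2L})$ and the reduced layers are all independent and uniform.

Write $g_\omega(\tilde Y)$ for $g(Y)$ in these coordinates, and put

$$
\Phi_\omega(\tilde X)=\int\tau(P(\tilde X,\tilde Y))\,g_\omega(\tilde Y)\,d\tilde Y .
$$

The tuple $X$ is a function of $(\omega,\tilde X)$, and $\rho_\alpha(P(X,Y)V)\iota=\rho_\alpha(V_{2L})\,\iota\,\tau(P(\tilde X,\tilde Y))$. Consequently

$$
\|\Psi_\alpha(X)\rho_\alpha(V)\iota\|\le\mathbb E\big[\|\Phi_\omega(\tilde X)\|\ \big|\ X\big]. \tag{7}
$$

Next fix the even-numbered frames. The odd-numbered frames are then the answers to $kL$ queries to $Y$, and a query to $\tilde Y$ is one further query to $Y$. Take a Borel set $\mathcal W$ of odd-numbered frames and a $Q$-query event $E$ for $\tilde Y$, with $Q\le ML$. Since $kL+Q\le n/8$, spreadness gives

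$$
\int_{\mathcal W}\int_Eg_\omega\le2e^{\theta(kL+Q)}\gamma(\mathcal W)\gamma(E).
$$

Let $E$ range over the countable families. It follows that $g_\omega$ is $(2e^{\theta kL},ML)$-spread for almost every $\omega$.

Since $\theta k\le\delta j$ and $r-k\ge n/2$, Lemma A.4 applies to $\Phi_\omega$. On its exceptional set, $\|\Phi_\omega\|\le e^H$. Thus $\mathbb E(\|\Phi_\omega(\tilde X)\|-e^{-j\Lambda^3})_+\le e^{-99H}$. Combine this with (6), (7) and Jensen's inequality. ∎

### A.3 Proof of Theorem 4.3

Let $f(W)=e^{\operatorname{Re}\operatorname{tr}(\Xi W)}$. Jensen's inequality gives $\int f\ge1$. Let $p$ be the exponential series of $f$ truncated at degree $D_1=\lceil10\beta M\rceil$. Since $|\operatorname{tr}(\Xi W)|\le\beta M$, we have $\|f-p\|_\infty\le e^{-D_1}$.

The polynomial $p$ is invariant under translation by a copy of $\mathbb U(r-M)$. By (R2), its nonconstant Fourier components have admissible weights, and its degree gives $|\alpha_i|\le D_1$. Each Fourier coefficient has operator norm at most $\int|p|\le2\int f$. The relative error in the theorem is therefore at most

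$$
2e^{-D_1}+2\sum_\alpha d_\alpha^2\,\|\Psi_\alpha(X)\|, \tag{8}
$$

summed over all these weights. This bound does not depend on $\Xi$.

At most $(2D_1+1)^j$ of the weights have $j(\alpha)=j$. By (R3),

$$
d_\alpha\le\prod_i(r+D_1)^{\min\{|\alpha_i|,r\}}\le e^{O(j\Lambda^2)} .
$$

Hence $\sum_\alpha d_\alpha^3e^{-j(\alpha)\Lambda^3}=o(e^{-\Lambda^2})$ and $\sum_\alpha d_\alpha^3=e^{O(MB\Lambda^2)}=e^{o(H)}$. By Lemma A.5, the quantity (8) is at most $o(e^{-\Lambda^2})$ plus a nonnegative function of $X$ with mean at most $e^{-98H}$. Markov's inequality completes the proof. ∎

## B Analysis of the Simulation

### B.1 Lemmas

**Lemma B.1.** *Every Borel set $\mathcal Y\subseteq\mathbb U(r)^L$ with $\gamma(\mathcal Y)\ge e^{-H}$ can be partitioned into a remainder and countably many pieces as follows. The remainder is spread or has measure below $e^{-H}$. Piece $i$ lies in a $q_i$-query event $E_i$, where $1\le q_i\le n/8$ and*

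$$
\sum_ie^{\theta q_i}\gamma(E_i)\le n^2. \tag{9}
$$

*Proof.* Enumerate the countable families of $q$-query events for $1\le q\le n/8$. Let $s$ be the measure of the current set, and pass through the enumeration once. Whenever an event $E$ meets the current set in measure greater than $se^{\theta q}\gamma(E)$, remove the intersection as a piece. The value $s$ stays fixed during the pass, so the pass contributes at most $1$ to (9).

After the pass, the current set meets every listed event in measure at most $se^{\theta q}\gamma(E)$. If its measure is at least $s/2$, it is spread and we stop. We also stop if its measure is below $e^{-H}$. Otherwise we start another pass. There are at most $2H+1\le n^2$ passes. ∎

This construction only compares countably many integrals, so it depends measurably on the state.

We now specify step 2 of cleaning. Given a query vector, take its normalized component orthogonal to the vectors already revealed at that position. If the component is zero, take a Borel choice of unit vector orthogonal to them. Reveal the successive images and preimages of this vector at all positions of the half. This determines the answer and puts the layers in the form (3), with $Q_h$ larger by one.

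Without the set constraints, the new reduced layers are again independent Haar matrices, independent of what was revealed. The set constraints pass to sections, separately for each client. So under $\mathbb P$, conditionally on a state, the reduced input is uniform on $\mathcal X\times\mathcal Y_1\times\mathcal Y_2$. The abort rule keeps all reduced dimensions at least $3n/4$. Cleaning one half does not change the set $\mathcal Y_h$ of the other.

### B.2 Proof of Lemma 5.1

First suppose that $U'=UT$, where the unitary $T$ fixes $S_1(v)$ pointwise. Then $\hat T=T\oplus I_{n-M}$ fixes the first $Q_1$ columns of $V_0$ in half 1. In the distribution defining $\bar\psi$, the products $P$ and $P\hat T$ therefore have the same law. By (2), $\psi_{UT}(P\hat T)=\psi_U(P)$. Hence $\bar\psi_{U'}(v)=\bar\psi_U(v)$.

In general, write $T=U^*U'$ in blocks along $S_1\oplus S_1^\perp$. Then $\|T_{11}-I\|\le\kappa$ and $\|T_{12}\|=\|T_{21}\|\le\kappa$. Also $T_{22}=(I-T_{21}T_{21}^*)^{1/2}V$ for some unitary $V$. The matrix $U''=U'(I\oplus V^*)$ agrees with $U'$ on $S_1$ and satisfies $\|U''-U\|\le4\kappa$. By (2), $|\ln\psi_{U''}-\ln\psi_U|\le4\beta M\kappa$ pointwise, and the claim follows from the first case.

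For $S_2$, use left multiplication and half 2. ∎

### B.3 Proof of Lemma 5.2

Let $\psi$ be $\psi_U$ or $1$. At a state $v$ reached after $b$ bits, define

$$
\mathcal M(v)=2^{-b}e^{\theta Q(v)/2}\,\bar\psi(v)/|v| .
$$

Initially $\mathcal M=1$. A bit leads to at most two states $v'$, with probabilities $|v'|/|v|$, and changes neither $Q$ nor $\bar\psi$. So it does not increase $\mathcal M$ in expectation.

Consider one iteration of cleaning. The remainder contributes at most $\mathcal M(v)$ to the expected new value.

For piece $i$, let $z$ be the revealed trajectories, and let $\pi_i$ be their law when the reduced layers of $v$ are unconstrained Haar matrices. The probability of reaching piece $i$ with trajectories in $dz$ is $(|v'|/|v|)\,\pi_i(dz)$. It is zero unless $z$ shows that $\tilde Y^h\in E_i$. Under the unconstrained law,

$$
\int\mathbf 1_{E_i}\,\bar\psi(v')\,d\pi_i=\mathbb E\big[\mathbf 1_{E_i}(\tilde Y^h)\,\psi(P)\big]=\gamma(E_i)\,\bar\psi(v).
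$$

The last equality holds because the Haar layer $\tilde X^h_L$ makes $P$ independent of $\tilde Y^h$. Piece $i$ thus contributes at most $e^{\theta q_i/2}\gamma(E_i)\mathcal M(v)$.

By (9), one iteration multiplies the expectation by at most $1+n^2e^{-\theta/2}$. Every iteration ends a cleaning or increases $Q$, so there are at most $C+n$ iterations. The product of these factors is at most $2$. ∎

### B.4 Proof of Theorem 5.3

**Access to $U$.** Since $\|A\|\le1/2$, the power series for the square roots in $U$ converge geometrically. A product of $U$ or $U^*$ with a complex unit vector can therefore be computed to error $O(\Lambda\xi)$ with $O(\Lambda)$ queries to $A$. Algorithm 1 takes $U'$ to be the first element of a fixed countable dense set that matches the answers to twice this error. Lemma 5.1 applies with $\kappa=O(\sqrt M\Lambda\xi)$. For every possible next state,

$$
\bar\psi_{U'}(v_t)=(1\pm m^{-6})\,\bar\psi_U(v_t). \tag{10}
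$$

If $C\ge m^2$, we instead read $A$ with $m$ queries. This determines $\psi_U$ to relative error $m^{-6}$, and we sample an input and run the protocol. The case $C=0$ is trivial, so assume $1\le C<m^2$.

**Aborts.** At an aborted state, $e^{\theta Q/2}/|v|\ge e^H$. Lemma 5.2 with $\psi=1$ gives $\mathbb P(\text{abort})\le2^{C+1}e^{-H}\le e^{-H/2}$.

**Likelihoods.** Keep the state fixed after termination or abort. Under $\nu_A$, the law of $v_t$ has density $f_t=\mathbb E[\psi_U\mid v_t]$ with respect to $\mathbb P$.

At a state that has not aborted, both $\mathcal Y_h$ are spread, and all three sets have measure at least $e^{-H}$. So with conditional probability at least $1-2e^{-8H}$, neither $\tilde X^1$ nor $\tilde X^2$ is exceptional for Theorem 4.3. Fix such a pair. The two reduced products are then independent.

As a function of either reduced product $W$, the density $\psi_U$ is a positive multiple of $e^{\operatorname{Re}\operatorname{tr}(\Xi W)}$, with $\operatorname{rank}\Xi\le M$ and $\|\Xi\|\le\beta$. We may therefore replace the two products by Haar matrices, one after the other. Using Lemma 4.1 on the exceptional pairs, we obtain

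$$
|f_t-\bar\psi_U(v_t)|\le3e^{-\Lambda^2}\bar\psi_U(v_t)+e^{-H}.
$$

At aborted states the left side is at most $e^{H/10}$. Since $\mathbb Ef_t=1$,

$$
\mathbb E|f_t-\bar\psi_U(v_t)|\le m^{-6}. \tag{11}
$$

**Comparison of the two processes.** Given $v_{t-1}$, the true transition is proportional to $f_t\,d\mathbb P$ and the simulated one to $\bar\psi_{U'}\,d\mathbb P$. Their total variation distance is at most

$$
\mathbb E\big[\,|f_t-\bar\psi_{U'}(v_t)|\ \big|\ v_{t-1}\big]\big/f_{t-1}.
$$

By (10) and (11), its mean under the true law of $v_{t-1}$ is $O(m^{-6})$. Couple the two processes turn by turn. They differ with probability $O(Cm^{-6})=O(m^{-4})$.

**Queries.** Put $q=(2C+10\Lambda)/\theta$. By (11), Lemma 5.2 and $|v|\le1$, the true process ends with $Q>q$ with probability at most

$$
m^{-6}+2^{C+1}e^{-\theta q/2}\le m^{-4}.
$$

It aborts with probability at most $e^{H/10-H/2}$. The total error is thus below $1/m$.

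Algorithm 1 makes at most $q$ queries to $U$ or $U^*$, in one batch per turn. These cost $O(\Lambda q)=O(C\Lambda^7/n)\le C/m$ queries to $A$, in $O(R\Lambda)$ batches. ∎

### B.5 Proof of Corollary 5.4

By Lemma 4.1 and Theorem 5.3, the output read from the simulated transcript is acceptable with probability at least $3/4-e^{-n}-1/m\ge0.7$. This gives the lower bound.

For the upper bound, the clients answer a query by passing the vector through the $4L$ layers, or backwards through their adjoints. They round to $O(\Lambda)$ bits per coordinate and keep the real part of the first $m$ coordinates. This costs $O(Ln\Lambda)=\tilde O(m)$ bits and has error at most $2\eta$. ∎

## C Analysis of FGDRO

Assumption 6.1 gives

$$
\frac1N\sum_i\ell_i(w)\le F(w)\le\max_i\ell_i(w). \tag{12}
$$

The lower bounds use no other property of $\phi$, so they are unaffected by rescaling the losses.

Split the $N$ clients into three groups of size at least $N/5$, one for each role in Section 4. Any protocol for them is then a three-client protocol. List all layers as $Z_1,\dots,Z_{4L}$ in order of application, and let $I_i$ index those known to client $i$.

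The variable is $w=(x,z_1,\dots,z_{4L})\in\mathbb R^m\times(\mathbb C^n)^{4L}$. It has real dimension $m+8Ln$, and we pad it to dimension $d$. Put $z_0=(x,0)$, and let $y$ be the real part of the first $m$ coordinates of $z_{4L}$. Let $A'$ be the real part of the upper-left $m\times m$ block of $P$. On an encoding of $A$ we have $\|A'-A\|\le\eta$. Telescoping gives

$$
\|y-A'x\|\le\sum_{t=1}^{4L}\|z_t-Z_tz_{t-1}\|. \tag{13}
$$

We work on the ball of radius $\sqrt{4L+1}$. For each $\|x\|\le1$ it contains the *consistent* point, given by $z_t=Z_tz_{t-1}$.

### C.1 Proof of Theorem 6.2

Assume $f(0,0)=0$, and set

$$
\ell_i(w)=f(x,y)+2(\|x\|-1)_++5\sum_{t\in I_i}\|z_t-Z_tz_{t-1}\|.
$$

Let $\bar x$ be the projection of $x$ onto the unit ball. By (13), the average loss is at least

$$
f(x,A'x)+2(\|x\|-1)_+\ge f(\bar x,A'\bar x).
$$

At a consistent point with $\|x\|\le1$, every loss equals $f(x,A'x)$. By (12), an $\epsilon/2$-minimizer of $F$ therefore yields a point $\bar x$ that minimizes $f(x,Ax)$ to accuracy $\epsilon/2+2\eta\le\epsilon$.

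The losses are convex and $O(\sqrt L)$-Lipschitz. Rescale the domain to the unit ball and divide the losses by $O(L)$. Assumption 6.1(a) then holds, and the required accuracy becomes $c\epsilon/L$. For each fixed $f$, apply Lemma 4.1 and Theorem 5.3. A $C$-bit protocol gives an algorithm with $C/m$ queries and success probability at least $0.7$. ∎

### C.2 Proof of Lemma 6.3

Let $O$ be a Haar orthogonal $k\times k$ matrix, and let $e$ be an independent uniform unit vector in $\mathbb R^k$. Take $A=(I-O)/4$ and $u=c'e/\sqrt k$, padded with zeros, where $c'$ is a small constant.

Suppose that the algorithm makes at most $k-2$ queries. With one more query we test whether $\|Ax-u\|\le c_0/k$. The answers reveal $O$ only on a subspace of dimension at most $k-1$, and its action on the complement remains Haar. The outcome of the test is therefore independent of $\det O$.

If $\det O=1$, the eigenangles $\vartheta_i\in[0,\pi]$ have intensity

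$$
\frac1\pi\Big(1+2\sum_{l=1}^{k/2-1}\cos^2l\vartheta\Big)\le k
$$

by [23, Chapter 3]. With probability at least $0.99$, none is below $1/(100k)$. The sum of $\vartheta_i^{-2}$ over the angles above this level has mean $O(k^2)$. Hence $\|(I-O)^{-1}\|_F=O(k)$ with probability at least $0.95$. Moreover,

$$
\mathbb E_e\|4(I-O)^{-1}u\|^2=16c'^2\|(I-O)^{-1}\|_F^2/k^2 .
$$

For small $c'$, a solution of norm at most $1$ thus exists with probability at least $0.9$. The test passes with probability at least $0.63$.

If $\det O=-1$, then $O$ fixes a unit vector $z$, because $k$ is even. So $z^\top A=0$, and $\|Ax-u\|\ge c'|z^\top e|/\sqrt k$ for every $x$. For small $c_0$, the test passes with probability at most $0.1$. This contradicts independence. ∎

### C.3 Proof of Theorem 6.4

**Lower bounds.** Take $a=2$ and the largest $m$ with $m+8Ln\le d$, so that $m\ge d/\ln^{O(1)}d$. Let $k$ be the largest even integer at most $\min\{m,c''T/L\}$, for a small constant $c''$. In case (a), apply Theorem 6.2 with $f(x,y)=\|y-u\|$ and accuracy $c_0/k$. Lemma 6.3 gives $C\ge m(k-1)$.

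In case (b), use the $O(1)$-smooth quadratics

$$
\ell_i(w)=\|y-u\|^2+\sum_{t\in I_i}\|z_t-Z_tz_{t-1}\|^2 .
$$

Rescale the domain, divide by $O(L)$ and add $\frac\mu2\|w\|^2$, so that Assumption 6.1(b) holds.

If $u=Ax_0$ with $\|x_0\|\le1$, all unscaled losses are at most $\eta^2$ at the consistent point of $x_0$. By (12), their average at an $\epsilon$-minimizer is at most $\eta^2+O(L(\mu+\epsilon))$. Then (13) gives

$$
\|Ax-u\|=O\big(L\sqrt{\mu+\epsilon}+\sqrt L\,\eta\big)\le c_0/k .
$$

Theorem 5.3 and Lemma 6.3 again give $C\ge m(k-1)$. This is at least $dT/\ln^{c_1}d$ for a suitable $c_1$.

**Upper bounds.** These use standard methods [4, 6, 8], and we check that rounding is harmless. In each round the server sends a point $y$, and every client returns a value and a subgradient. With $O(\log(d/\epsilon))$ bits per number, the rounding error $\xi'$ can be any fixed power of $\epsilon/d$. A round costs $\tilde O(Nd)$ bits.

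In case (b), substituting the linearized losses into (1) gives a convex model $F_y$ with

$$
F_y-\xi'\le F\le F_y+\tfrac12\|\cdot-y\|^2+\xi'.
$$

Start from $z=w$. At step $t$, with $s=2/(t+1)$, set

$$
y=(1-s)w+sz,\qquad z^+=\arg\min_{\|z'\|\le1}\Big\{F_y(z')+\frac s2\|z'-z\|^2\Big\},\qquad w^+=(1-s)w+sz^+ .
$$

For a minimizer $w^*$ with value $F^*$, convexity of $F_y$ and optimality of $z^+$ give

$$
F(w^+)-F^*\le(1-s)(F(w)-F^*)+\frac{s^2}2\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big)+2\xi' .
$$

After $t$ steps the error is $O(\|w_0-w^*\|^2/t^2+t\xi')$, so $O(\epsilon^{-1/2})$ rounds suffice. For $\mu>0$, restarting every $O(\mu^{-1/2})$ steps gives $\tilde O(\mu^{-1/2})$ rounds.

In case (a), each client first replaces its loss by its Moreau envelope with parameter $\epsilon$. This function is $1/\epsilon$-smooth and within $\epsilon/2$ of the loss, so the same method takes $O(1/\epsilon)$ rounds.

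Finally, in both cases the replies give an $O(\xi')$-subgradient of $F$. The corresponding cut discards only points of value at least $F(y)-O(\xi')$. The center-of-gravity method therefore finishes in $O(d\log(1/\epsilon))$ rounds. The best of these methods uses $\tilde O(NdT)$ bits. ∎
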